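# The Worst-Case Round Complexity of Layer-Wise Analytic Reconstruction in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** SplitMe, the split federated learning framework of Gu, You, Ren and Guo, obtains its server-side model by fitting $L$ layers one after another with ridge regression. Each layer costs one all-reduce among the holders of the $n$ smashed samples. We show that, in the worst case, none of these rounds can be removed cheaply. Any protocol that reproduces the model's scores to within $n^{-12}$ in $L-1$ rounds sends $\Omega(n/L)$ bits. With $L-2$ rounds, the same bound holds for reproducing just 96% of its predicted labels. Both bounds need $n$ to be at least a large constant times $L^2$. They hold for every ridge parameter in $(0,1]$, with two data holders, three classes, ReLU layers of width at most three, and polynomially bounded integer data and targets. We then give a protocol that saves rounds when the layers are well conditioned. Let $\Gamma$ be the sum of the logarithms of known per-layer condition bounds, and let $V$ be a large bit budget with $V\ge L^{10}$. For two holders, width three, constant accuracy and $O(\log V)$-bit samples, the worst-case number of rounds is $\Theta(\Gamma/\log V)$ whenever $\Gamma$ lies between a large constant times $\max\{L,\log V\}$ and $L\log V$.

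## I. Introduction

Split federated learning (SFL) places the first layers of a network on the clients and the remaining layers on a server. Its standard form exchanges activations and gradients for every mini-batch, which is hard to reconcile with the deadlines of an Open Radio Access Network. SplitMe [1] avoids this exchange by training an inverse server-side model, which maps labels to hidden representations. The forward model needed for inference is reconstructed after training.

At that point the smashed data are spread over $M$ server processes, called rApps. Let $\mathbf O_\ell^{(m)}$ contain the inputs to layer $\ell$ at rApp $m$, with a column of ones appended. Let $\mathbf Z_\ell^{(m)}$ contain the targets that the inverse model assigns to their labels. For $\ell=1,\dots,L$, the reconstruction sets

$$
\boldsymbol\Theta_\ell^*=\Big(\underbrace{\sum_m\mathbf O_\ell^{(m)\top}\mathbf O_\ell^{(m)}}_{\mathbf A_\ell}+\gamma\mathbf I\Big)^{-1}\underbrace{\sum_m\mathbf O_\ell^{(m)\top}\mathbf Z_\ell^{(m)}}_{\mathbf B_\ell}. \tag{1}
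$$

One all-reduce delivers both sums. However, the inputs to layer $\ell+1$ depend on $\boldsymbol\Theta_\ell^*$, so the $L$ all-reduces run in sequence. This leaves two questions.

**(i) Whether one round per layer is necessary.** All targets are known in advance and depend only on the class. A narrow network also has few parameters. It is therefore plausible that a richer summary of the data could serve several layers at once. Excluding this is delicate, because a hard instance cannot choose the weights: they are whatever (1) produces. *We need data on which the regressions themselves carry out a sequential computation.*

**(ii) How many rounds good conditioning can save.** If small errors in one layer cause only moderate errors in the next, a subsample can predict several layers ahead. *We need a protocol that exploits this, and a matching lower bound.*

**Table I. Cost of the reconstruction on the instances of Theorem 1, for $\gamma=1$.**

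| Method | Rounds | Bits |
|---|---|---|
| One all-reduce per layer [1], rounded | $L$ | $O(L^2\log n)$ |
| Pooling all smashed data | $1$ | $O(n\log n)$ |
| Any protocol, scores within $n^{-12}$ | at most $L-1$ | $\Omega(n/L)$ |
| Any protocol, 96% of predicted labels | at most $L-2$ | $\Omega(n/L)$ |

This paper answers both questions in the worst case. Its contributions are as follows.

- We construct data on which each width-two layer of the reconstruction performs one lookup in a table. The table uses a constant number of samples per entry.
- We deduce that the round count of [1] is optimal at inverse-polynomial accuracy, unless $\Omega(n/L)$ bits are sent. At constant accuracy it is optimal to within one round (Theorem 1). For fixed $L$, the lower bound is within a logarithmic factor of pooling the data.
- We give a protocol that fits all layers at once and corrects them iteratively (Theorem 2). In the range stated in Corollary 1, its round count is optimal up to a constant factor (Theorem 3).

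## II. Related Works

**Analytic federated learning.** Closed-form layer-wise training toward label-derived targets appears in [2] and in Forward Projection [3]. For a single linear layer, one aggregation reproduces the centralized solution [4], [5]. DeepAFL [6] builds deep analytic models with a number of aggregations proportional to the depth. Bacellar et al. [7] identify this synchronization cost as a drawback and propose a single-round model. *We know of no earlier lower bound on the rounds needed to compute a layer-wise analytic fit.* Our results concern the fit (1), not the architectures of [6], [7].

**Communication lower bounds.** Arjevani and Shamir [8] bound the rounds of distributed convex optimization for a structured class of algorithms. Vempala, Wang and Woodruff [9] study the bit complexity of a single regression problem. Assadi, Karpov and Zhang [10] prove round–communication trade-offs for low-dimensional linear programming. None of these treats a composition of regressions.

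Our source of hardness is pointer chasing [11], [12]. We need a version with simultaneous messages. Its proof is included, and it adapts the argument of Mao, Yang and Zhang [13], which uses the density-restoring partition of [14]. The new part of our lower bound is the embedding of pointer chasing into (1).

**Layer-parallel methods.** Our protocol follows the predictor–corrector pattern of Parareal [15]. Related methods parallelize residual networks across layers [16]. Our predictor is a random subsample, used with a control variate as in SVRG [17].

## III. Design of the Hard Instance

### A. System Model

**Input.** The rApps hold $n$ labeled smashed samples in total. The local sample counts, the architecture, $\gamma>0$ and the class targets of every layer are public. The last layer has one-hot targets.

**Reconstruction.** The layers are fitted by (1), with a ReLU after every layer but the last. The outputs of the last layer are the *scores*, and the largest score gives the predicted label.

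**Protocol.** In each round, every rApp posts one message that all rApps can read. The message may be any function of its own data, public randomness and earlier rounds. Given the earlier rounds and the randomness, its possible values form a prefix-free set. The *volume* is the worst-case total number of posted bits. Computation is unrestricted, and an all-reduce is a special case of a round.

**Accuracy.** As after an all-reduce, every rApp must end up with a model. A protocol is *$\epsilon$-accurate* if, with probability at least $2/3$, these models reproduce every score of the reconstruction on every sample to within $\epsilon$.

### B. Workflow of the Construction

Let $N$ be a large integer, let $\gamma\in(0,1]$, and put

$$K=32N^2,\qquad \rho=K^{-6},\qquad \Lambda=2/\rho .$$

The symbols $O(\cdot)$ and $o(\cdot)$ in the construction refer to $N\to\infty$. They are uniform in $\gamma$, the stored table and the layer.

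We describe inputs and hidden targets in units of $\Lambda$, so the actual values are $\Lambda$ times larger. In these units, a neuron with weights $\mathbf w$ and bias $b$ minimizes its squared error plus

$$\gamma b^2+\gamma\|\mathbf w\|_2^2/\Lambda^2. \tag{2}$$

The same formula holds if a layer's inputs are scaled but its targets are not. In either case the fit is linear in the targets.

**Step 1 (Base configuration).** Write points of the plane as $x=(u,v)$. Give the three classes the codes

$$c_1=(3,3),\qquad c_2=(3,-3),\qquad c_3=(9,-3).$$

The base configuration has $11N$ samples.

| Role | Class | Position | Number |
|---|---|---|---|
| probes | 1 | $(0,0)$ | $N$ |
| anchors | 2 | $(4,-2)$ | $6N$ |
| anchors | 3 | $(8,-4)$ | $3N$ |
| anchors | 2 | $(3,-3)$ | $N$ |

Let $\zeta(u,v)=(3+v)/6$. Every affine function $\phi$ satisfies $\phi(0,0)-2\phi(4,-2)+\phi(8,-4)=0$. Summing over the samples $(x,y)$ in the table therefore gives

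$$\sum (c_y-x)\,\phi(x)=0,\qquad \sum\zeta(x)\,\phi(x)=N\phi(0). \tag{3}$$

The first identity says that the least-squares affine fit of the codes is the identity map. The second will let us evaluate a perturbed fit at the origin.

**Step 2 (Storing a table).** Let $f(0),\dots,f(N-1)$ be integers in $[-N,2N]$, and set $f(N)=N/2$. For $j=0,\dots,N-1$, move probe $j$ to

$$x_j=\rho\,\Big(j+\tfrac12,\ -j-\tfrac12+2N\big(f(j+1)-f(j)\big)\Big). \tag{4}$$

Both coordinates have magnitude at most $7N^2\rho$.

**Step 3 (Lookup layers).** Let $J(u,v)=(u-v/K,\ u+v/K)$. A *lookup layer* has two neurons and targets $Jc_y$.

The two neurons will share a threshold near $\rho i$ for an integer $i$, the current pointer. The ReLU collapses the probes with $j<i$ to one point and leaves the others in place. In the next regression, the surviving increments in (4) telescope and move the threshold to about $\rho f(i)$.

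**Step 4 (Switch layer).** Writing $c_y=(u_y,v_y)$, a *switch layer* has three neurons and targets $(u_y,\ u_y+\rho,\ v_y+5)$. If its threshold lies above all probes, the difference of its first two neurons separates probes from anchors. If the threshold lies below all probes, the layer is affine on the data.

All these targets are positive, and in each layer they are an injective affine image of $c_y$. Hence a ReLU inverse model of mirrored shape produces them. Its first layer lists the targets of the last hidden layer, and its later layers apply affine maps on which the ReLU does nothing.

### C. Round Analysis

Put $i_0=0$ and $i_{\ell+1}=f(i_\ell)$. In Lemmas 1 and 2, assume that $i_0<i_1<\dots<i_{P-1}\le N/16$ and that layers $1,\dots,P-1$ are lookup layers.

**Lemma 1.** *(one lookup per layer)* There are numbers $\sigma_{P-1}$ and $\sigma_P$ with the following properties.

1. The input to layer $P$ is an invertible affine image of a configuration $\tilde x$ in which the anchors have their original positions. Probe $j$ is within $o(\rho)$ of $x_j$ if $j\ge i_{P-1}$, and within $o(\rho)$ of $\rho(\sigma_{P-1},0)$ otherwise.
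2. Given targets $c_y$, layer $P$ fits an affine function $\Psi$ of $\tilde x$ whose coefficients are within $o(1)$ of those of the identity. On the probes, $\Psi(\tilde x_j)=\tilde x_j-\rho(\sigma_P,0)+o(\rho)$. Given the constant target $1$, it fits an affine function $\chi=1+o(1)$.
3. We have $|\sigma_{P-1}-i_{P-1}|\le1/4$ and $|\sigma_P-i_P|\le2$. If $0\le i_P\le N/16$, then $|\sigma_P-i_P|\le1/4$.

**Lemma 2.** *(switch)* Let layer $P$ be a switch layer, and let layer $P+1$ have unscaled class targets $t_y=O(1)$. Up to $o(1)$, the pre-activation of layer $P+1$ on a sample of class $y$ with base position $x$ equals

- $t_y$, if $i_P=2N$;
- $\sum_{k}\lambda_k(x)\,t_k$, if $i_P=-N$.

Here $\lambda(x)$ is the vector of barycentric coordinates of $x$ with respect to $c_1,c_2,c_3$. In particular, $\lambda(0)=(\frac12,1,-\frac12)$.

**Lemma 3.** *(pointer chasing, after [13])* Let $q$ be even, and let $T_1,\dots,T_P$ be independent uniformly random maps from $\{0,\dots,q-1\}$ to itself. One party holds the maps of odd index and the other holds those of even index. Put $z_0=0$ and $z_k=T_k(z_{k-1})$. Suppose that, after at most $P-1$ rounds of total volume $V$, the party not holding $T_P$ guesses the parity of $z_P$ with probability at least $2/3$. Then $V\ge q/100-2P$.

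**Theorem 1.** There are absolute constants $c_0,c>0$ such that the following holds for all $L\ge3$, $n\ge c_0L^2$ and $\gamma\in(0,1]$. For each of (a) and (b), there exist an $L$-layer ReLU architecture of width at most three, targets produced by a ReLU inverse model, and a family of datasets split between two rApps. Each dataset has at most $n$ samples in $\mathbb R^2$ from three classes. All coordinates and targets are integers of magnitude at most $n^{12}$.

(a) Every protocol with at most $L-1$ rounds that is $n^{-12}$-accurate on the family has volume at least $cn/L$.

(b) On each dataset, the reconstruction either classifies every sample correctly or misclassifies all of class 1. Every protocol with at most $L-2$ rounds that is $1/5$-accurate on the family has volume at least $cn/L$. The bound also holds if the rApps may output arbitrary classifiers that, with probability $2/3$, agree with the reconstruction on 96% of the samples.

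Appendices A and B prove the lemmas, and Appendix C proves Theorem 1.

The theorem concerns reproducing the model defined by (1). It does not say that every accurate model is expensive to find. Its inputs are worst-case, and we do not claim that the training phase of SplitMe produces them.

## IV. Round Optimization

### A. Conditioning Modeling

The regressions in Theorem 1 are polynomially ill-conditioned. We now measure how the round count depends on conditioning. From here on, $\log$ has base two.

**Definition 1.** *(condition bounds)* A number $\kappa_\ell\ge2$ is a condition bound for layer $\ell$ if it bounds both $n\|(\mathbf A_\ell+\gamma\mathbf I)^{-1}\|_2$ and the Euclidean norm of every row of every $\mathbf O_\ell^{(m)}$ and $\mathbf Z_\ell^{(m)}$.

These quantities refer only to the exact reconstruction, in actual units.

### B. Problem Formulation

Suppose that the rApps know condition bounds with $\sum_\ell\log\kappa_\ell\le\Gamma$. We seek the fewest rounds in which a protocol of volume at most $V$ can be $\epsilon$-accurate. Let $w$ bound all widths, including the input and output dimensions, and let a labeled sample occupy $\beta$ bits.

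### C. Solution

The protocol maintains a guess $g=(g_1,\dots,g_L)$, where $g_\ell=(\hat{\mathbf A}_\ell,\hat{\mathbf B}_\ell)$ estimates $g_\ell^*=(\mathbf A_\ell,\mathbf B_\ell)/n$. A guess defines weights as follows, with projections taken in the Frobenius norm.

- Project $\hat{\mathbf A}_\ell+(\gamma/n)\mathbf I$ onto the symmetric matrices $\succeq\mathbf I/\kappa_\ell$.
- Project $\hat{\mathbf B}_\ell$ onto the ball of radius $\kappa_\ell^2$.
- Let $\boldsymbol\Theta_\ell(g)$ be the inverse of the first matrix times the second.

Run sample $i$ through these weights, projecting its augmented input row $\mathbf h_\ell$ onto the ball of radius $\kappa_\ell$ before each layer. With $\mathbf z_\ell$ its target row, define

$$\psi_{\ell,i}(g)=(\mathbf h_\ell^\top\mathbf h_\ell,\ \mathbf h_\ell^\top\mathbf z_\ell),\qquad \bar\psi_\ell=\frac1n\sum_i\psi_{\ell,i}.$$

The map $\psi_{\ell,i}$ depends only on $g_1,\dots,g_{\ell-1}$. No projection acts at $g^*$, so $g_\ell^*=\bar\psi_\ell(g^*)$.

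**Algorithm 1: Layer-parallel reconstruction with sample size $S$.** Start with $g=0$ and repeat the following $R$ times.

1. In a single round, all-reduce rounded values $G_\ell\approx\bar\psi_\ell(g)$ for all layers. In the same round, post for each $\ell$ a fresh batch $\mathcal S_\ell$ of $S$ samples, with indices drawn independently and uniformly by public randomness.
2. Locally, for $\ell=1,\dots,L$ in order, compute
$$g'_\ell=G_\ell+\frac1S\sum_{i\in\mathcal S_\ell}\big(\psi_{\ell,i}(g')-\psi_{\ell,i}(g)\big).$$
3. Set $g\leftarrow g'$.

Finally, output the ordinary network with weights $\boldsymbol\Theta_\ell(g)$. Unlike the procedure of [1], this algorithm shares some smashed samples among the rApps.

**Theorem 2.** Let $\epsilon\in(0,1)$ and $S\ge144L^4$, and put $U=MLw^2(\Gamma+\log(Mw/\epsilon))$. Given the condition bounds, one rounded all-reduce per layer is $\epsilon$-accurate with total volume $O(U)$. If

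$$R=\left\lceil\frac{56\,\Gamma+4\log(1/\epsilon)}{\log S}\right\rceil\le L,$$

then Algorithm 1 is $\epsilon$-accurate with $R$ rounds of $O(U+LS\beta)$ bits each.

**Theorem 3.** There are absolute constants $C_1,C_2>0$ such that the following holds. Let $V\ge L\ge3$ and $C_1\max\{L,\log V\}\le\Gamma\le L\log V$. There is a family of instances with two rApps, three classes, width at most three, $\gamma=1$, $\beta=O(\log V)$ and public condition bounds satisfying $\sum_\ell\log\kappa_\ell\le\Gamma$. On this family, every $1/5$-accurate protocol of volume at most $V$ uses at least $C_2\Gamma/\log V$ rounds.

**Corollary 1.** Take the parameters of Theorem 3, and suppose in addition that $V\ge L^{10}$ and that $V$ is sufficiently large. Then the worst-case number of rounds is $\Theta(\Gamma/\log V)$.

For the upper bound, take $S=\lceil\sqrt V\rceil$ and use whichever protocol of Theorem 2 has fewer rounds. Its volume is $O(V^{0.7}\log V)\le V$. Appendix D proves Theorems 2 and 3.

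## V. Conclusions

In the worst case, the reconstruction step of SplitMe needs one round per layer for inverse-polynomial accuracy, unless $\Omega(n/L)$ bits are exchanged. Asking only for the predicted labels can save at most one round. Conditioning determines how much more can be saved: in the range of Corollary 1, the optimum is $\Theta(\Gamma/\log V)$ rounds.

These results are asymptotic, and the constants in Theorem 2 are too large to promise a practical speedup. The instances of Theorem 3 concentrate their ill-conditioning in some of the layers. We have not determined whether the same lower bound holds when every $\kappa_\ell$ is a constant.

## Appendix A. Proofs of Lemmas 1 and 2

Vector norms here are maximum norms, so $\|J\|\le2$ and $\|J^{-1}\|\le K$. Put $r=K\rho$, and define the ideal clipping map

$$\Pi_\sigma x=J^{-1}\max\{Jx,\ (\rho\sigma,\rho\sigma)\},$$

where the maximum is coordinatewise. This map is nonexpansive in the norm $x\mapsto\|Jx\|$, and $\Pi_{\sigma'}\Pi_\sigma=\Pi_{\sigma'}$ for $\sigma'\ge\sigma$.

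Both coordinates of $Jx_j/\rho$ lie within $7/32$ of $j+\frac12$. Thus, if $i$ is an integer and $|\sigma-i|\le1/4$,

$$\Pi_\sigma x_j=x_j\quad(j\ge i),\qquad \Pi_\sigma x_j=\rho(\sigma,0)\quad(j<i). \tag{5}$$

**Proof of Lemma 1.** We prove the following by induction on $\ell=0,\dots,P-1$. The input to layer $\ell+1$ is $H(\tilde x)$, where $H$ is an invertible affine map and the linear part of $H^{-1}$ has norm $O(K)$. Moreover, for an absolute constant $C$ and a number $\sigma_\ell$:

- **(H1)** The anchors of $\tilde x$ have their original positions, and $\|J(\tilde x_j-\Pi_{\sigma_\ell}x_j)\|\le C\ell K^3\rho^2$ for each probe.
- **(H2)** We have $|\sigma_\ell-i_\ell|\le1/4$, and $a=H^{-1}(0)$ lies within $Nr^2$ of $\rho(\sigma_\ell,0)$.

For $\ell=0$, take $H=\mathrm{id}$ and $\sigma_0=0$. Since $\ell\le N$ and $\rho=K^{-6}$, (H1) implies

$$\tilde x_j=\Pi_{\sigma_\ell}x_j+o(\rho). \tag{6}$$

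In particular, the probes and $a$ have norm at most $r$. The implied constants below use only this consequence of (H1), so they do not depend on $C$.

*The regression.* Regard a neuron of layer $\ell+1$ as an affine function $\phi$ of $\tilde x$. Its bias is $\phi(a)$. Hence (2) equals $\gamma\phi(a)^2+Q(\phi,\phi)$, where $Q$ is a positive semidefinite form on the coefficients, of norm $O(K^2/\Lambda^2)=O(r^2)$.

Let $\Psi=\mathrm{id}+\Delta$ be the fit of the codes. The normal equations state that, for every affine $\phi$,

$$
\sum\Delta(\tilde x)\phi(\tilde x)+\gamma\Delta(a)\phi(a)+Q(\Delta,\phi)
=\sum(c_y-\tilde x)\phi(\tilde x)-\gamma a\,\phi(a)-Q(\mathrm{id},\phi). \tag{7}
$$

The three anchor positions are not collinear, so the form on the left has smallest eigenvalue $\Omega(N)$. By the first identity in (3), the right side is $O(Nr)$ when $\phi$ has bounded coefficients. Therefore $\Delta$ has coefficients $O(r)$.

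Now take $\phi=\zeta$. By the second identity in (3), the left side of (7) is

$$(N+\gamma/2)\,\Delta(0)+O(Nr^2).$$

On the right, moving a probe from the origin to $(\tilde u,\tilde v)$ changes its term by

$$(3,3)\frac{\tilde v}6-\frac{(\tilde u,\tilde v)}2+O(r^2)=-\frac12(\tilde u-\tilde v,\ 0)+O(r^2).$$

Define

$$\sigma_{\ell+1}=\frac{\sum_j(\tilde u_j-\tilde v_j)/\rho+\gamma\sigma_\ell}{2N+\gamma}.$$

Using (H2) for the term containing $a$, we obtain $\Delta(0)=-\rho(\sigma_{\ell+1},0)+O(r^2)$. Consequently, whenever $\|x\|=O(r)$,

$$\Psi(x)=x-\rho(\sigma_{\ell+1},0)+O(r^2),\qquad \Psi^{-1}(x)=x+\rho(\sigma_{\ell+1},0)+O(r^2). \tag{8}$$

For the constant target, the unpenalized fit is exactly $1$. The penalty form has norm $O(1)$, so $\chi=1+O(1/N)$.

*The lookup.* Write $i=i_\ell$ and $\sigma=\sigma_\ell$. By (4), (5), (6) and $f(N)=N/2$,

$$
\begin{aligned}
\frac1\rho\sum_j(\tilde u_j-\tilde v_j)
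&=i\sigma+\sum_{j=i}^{N-1}\Big(2j+1-2N\big(f(j+1)-f(j)\big)\Big)+o(N)\\
&=i(\sigma-i)+2Nf(i)+o(N).
\end{aligned}
$$

It follows that

$$\sigma_{\ell+1}=f(i)+\frac{i(\sigma-i)+\gamma(\sigma-f(i))}{2N+\gamma}+o(1).$$

Since $i\le N/16$ and $\gamma\le1$, the fraction has magnitude at most $1+\frac1{128}+o(1)$. If $0\le f(i)\le N/16$, its magnitude is at most $\frac1{32}+\frac1{128}+o(1)$. For $\ell=P-1$, we have now proved all three claims of the lemma.

*The activation.* Suppose that $\ell<P-1$. The last estimate gives $|\sigma_{\ell+1}-i_{\ell+1}|\le1/4$, and hence $\sigma_{\ell+1}>\sigma_\ell$.

By linearity in the targets, layer $\ell+1$ has pre-activation $J\Psi(\tilde x)$. Take the new $H$ to be $J\Psi$, and take the new configuration to be

$$\tilde x^{\rm new}=\Psi^{-1}\big(J^{-1}\,\mathrm{ReLU}(J\Psi(\tilde x))\big).$$

The anchors have positive pre-activations, so they do not move. For a probe, (8) gives

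$$J^{-1}\mathrm{ReLU}(J\Psi(\tilde x_j))=\Pi_{\sigma_{\ell+1}}\tilde x_j-\rho(\sigma_{\ell+1},0)+O(Kr^2).$$

Nonexpansiveness and (H1) give

$$\|J(\Pi_{\sigma_{\ell+1}}\tilde x_j-\Pi_{\sigma_{\ell+1}}x_j)\|\le C\ell K^3\rho^2.$$

By (5), the argument of $\Psi^{-1}$ therefore has norm $O(r)$. Applying (8) again yields $\tilde x_j^{\rm new}=\Pi_{\sigma_{\ell+1}}\tilde x_j+O(K^3\rho^2)$, which proves (H1) when $C$ is large enough. Finally, the new $a$ is $\Psi^{-1}(0)=\rho(\sigma_{\ell+1},0)+O(r^2)$, which proves (H2). ∎

**Proof of Lemma 2.** By linearity, the switch layer has pre-activations

$$(\Psi_1,\ \Psi_1+\rho\chi,\ \Psi_2+5\chi).$$

All three are positive on the anchors, and the third is also positive on the probes. By Lemma 1, on every probe $\Psi_1/\rho$ lies within $3$ of the interval $[-i_P,\ N-i_P]$.

*Case $i_P=2N$.* The first two neurons output zero on every probe. Write the outputs as $(h_1,h_2,h_3)$, and use the coordinates $(h_1,(h_2-h_1)/\rho,h_3)$. The four groups of samples lie within $o(1)$ of

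$$(0,0,5),\quad(4,1,3),\quad(8,1,1),\quad(3,1,2).$$

These points are affinely independent. Thus some affine function with bounded coefficients matches all targets up to $o(1)$. Its weights on $h$ are $O(1/\rho)$, so its penalty (2) is $O(1)$.

The ridge fit therefore has total squared error $o(N)$. In the new coordinates, the Gram matrix has smallest eigenvalue $\Omega(N)$. Hence the coefficients of the two functions differ by $o(1)$.

*Case $i_P=-N$.* Nothing is clipped, so every function available to layer $P+1$ is affine in $\tilde x$. The first and third neurons compute $u$ and $v+5$, up to $o(1)$ in their coefficients. Hence the least-squares affine fit on $\tilde x$ is available with penalty $O(1)$.

By the Pythagorean identity, the ridge fit is within total squared distance $O(1)$ of this fit. Their coefficients thus differ by $O(N^{-1/2})$. The least-squares fit on $\tilde x$ is within $o(1)$ of the one on the base configuration. By (3) and linearity in the targets, the latter is $\sum_k\lambda_k(x)t_k$. ∎

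## Appendix B. Proof of Lemma 3

Fix the randomness so that the success probability remains at least $2/3$, and pad the protocol to exactly $P-1$ rounds. We reveal information in steps. Each step reveals a function of one party's input, so the inputs remain uniform on a product set.

Some table entries will be marked *fixed*, and these are constant on the current set. The others are *free*. If a party has current set $X$ and $d$ free entries, its *deficiency* is $d\ln q-\ln|X|$. This quantity is nonnegative and initially zero. Call $X$ *spread* if, for all $t$, every assignment to $t$ free entries has probability at most $(1.1/q)^t$.

We use three operations.

*Reveal a message.* The expected deficiency grows by the conditional entropy of the message in nats. This is at most its expected length in bits.

*Read a free entry and mark it fixed.* The expected deficiency changes by the entropy of that entry minus $\ln q$, so it does not grow.

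*Restore.* Start with $X^1=X$. While $X^k$ is nonempty, choose a maximal, possibly empty, set $I_k$ of free entries that has an assignment of probability at least $(1.1/q)^{|I_k|}$ in $X^k$. The elements of $X^k$ with that assignment form part $k$, and the rest form $X^{k+1}$. Reveal the part containing the input, and mark its set $I_k$ fixed.

By maximality, each part is spread. Its deficiency exceeds that of $X$ by at most

$$\ln(|X|/|X^k|)-|I_k|\ln1.1.$$

The first term has mean at most $\int_0^1\ln(1/t)\,dt=1$.

The two messages of a round do not depend on each other. We may therefore process round $k$ in this order.

1. Reveal the message of the party not holding $T_k$, and restore its set.
2. Read $z_k=T_k(z_{k-1})$. If the entry $T_{k+1}(z_k)$ is already fixed, declare failure and stop.
3. Reveal the message of the party holding $T_k$, and restore its set.

The set of the party holding $T_{k+1}$ does not change between step 1 of round $k$ and step 2 of round $k+1$. So, before any failure, each read concerns a free entry of a spread set.

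Let $F$ be the total number of entries fixed by restorations. There are at most $2P$ restorations, and deficiencies are nonnegative. Hence

$$\mathbb E F\cdot\ln1.1\le V+2P.$$

The conditional probability of failure in round $k$ is at most $1.1/q$ times the number of fixed entries of $T_{k+1}$. These entries were all fixed by restorations, and different rounds concern different tables. Thus the total failure probability is at most $1.1\,\mathbb EF/q$.

If no failure occurs, $T_P(z_{P-1})$ is a free entry of a spread set at the end. The other party's guess is conditionally independent of it, and is therefore correct with probability at most $0.55$. We conclude that

$$\frac23\le0.55+\frac{1.1\,(V+2P)}{q\ln1.1},$$

which implies $V+2P\ge q/100$. ∎

## Appendix C. Proof of Theorem 1

Let $N=\lfloor n/11\rfloor$, and let $q$ be the largest even integer with $q+1\le N/(32L)$. After multiplication by $\Lambda=2^{31}N^{12}$, all data and hidden targets are integers of magnitude at most $10\Lambda\le n^{12}$.

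Take tables $T_1,\dots,T_P$ as in Lemma 3, with $P\le L$. For $1\le k\le P$ and $0\le z<q$, set

$$f\big((k-1)(q+1)+z\big)=k(q+1)+T_k(z). \tag{9}$$

Set all other entries among $f(0),\dots,f(N-1)$ to zero. Then the pointers $i_k=k(q+1)+z_k$ increase and remain at most $N/16$.

Consecutive tables are separated by a public entry. By (4), each probe therefore depends on at most one table, and we give it to the holder of that table. The anchors and the remaining probes are public and go to the first rApp. At least $31N/32$ probes are public, including probe $N-1$. The parties can build their datasets without communication.

**(a)** Take $P=L$, and let all hidden layers be lookup layers. Let $(p_1,p_2,p_3)$ be the scores on probe $N-1$. Linearity in the targets gives $\sum_yp_yc_y=\Psi(\tilde x_{N-1})$. By Lemma 1,

$$3p_1+3p_2+9p_3=\rho\big(N-\tfrac12-\sigma_L\big)+o(\rho),\qquad|\sigma_L-i_L|\le\tfrac14 .$$

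Score errors of $n^{-12}$ change the left side by at most $15n^{-12}<\rho/100$. Each rApp can thus recover $i_L$ by rounding, and with it $z_L$.

**(b)** Take $P=L-1$. Use lookup layers followed by a switch layer in position $P$. For $k=P$, replace the right side of (9) by $2N$ if $T_P(z)$ is even, and by $-N$ if it is odd.

Apply Lemma 2 with one-hot targets. If $z_P$ is even, every score vector is the sample's one-hot label up to $o(1)$. If $z_P$ is odd, every probe has scores $(\frac12,1,-\frac12)+o(1)$ and is misclassified as class 2.

A $1/5$-accurate model distinguishes the two cases on any public probe. A classifier with 96% agreement differs from the reconstruction on at most $0.44N$ samples, which is less than half of the public probes. Its majority prediction on those probes also reveals the parity.

In both parts, Lemma 3 gives volume at least $q/100-2L$. This is at least $cn/L$ when $n\ge c_0L^2$. ∎

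On these instances, all rows have norm $O(\Lambda)$ and $n\|(\mathbf A_\ell+\gamma\mathbf I)^{-1}\|_2\le n/\gamma$. For $\gamma=1$ we may therefore take $\kappa_\ell=n^{13}$. Theorem 2 then gives the first row of Table I.

## Appendix D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Norms here are Euclidean or Frobenius, and $\delta$ denotes the difference between quantities computed from two guesses. The projections and the ReLU are nonexpansive. Using $\kappa_\ell\ge2$ and the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, we obtain

$$\|\boldsymbol\Theta_\ell\|\le\kappa_\ell^3,\qquad\|\delta\boldsymbol\Theta_\ell\|\le\kappa_\ell^5\|\delta g_\ell\|,\qquad \|\delta\psi_{\ell,i}\|\le3\kappa_\ell\|\delta\mathbf h_\ell\|,$$

$$\|\delta\mathbf h_{\ell+1}\|\le\|\delta(\mathbf h_\ell\boldsymbol\Theta_\ell)\|\le\kappa_\ell^6\big(\|\delta\mathbf h_\ell\|+\|\delta g_\ell\|\big). \tag{10}$$

Put $W_\ell=\kappa_\ell\prod_{j<\ell}\kappa_j^{10}$ and $\|g\|_*=\max_\ell\|g_\ell\|/W_\ell$. Unrolling (10) from $\delta\mathbf h_1=0$ gives

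$$
\frac{\|\delta\psi_{\ell,i}\|}{W_\ell}
\le\sum_{j<\ell}3\kappa_j\Big(\prod_{k=j}^{\ell-1}\kappa_k^{-4}\Big)\frac{\|\delta g_j\|}{W_j}
\le\frac12\max_{j<\ell}\frac{\|\delta g_j\|}{W_j}. \tag{11}
$$

Inequality (10) needs a norm bound on only one of the two input rows. It therefore also compares the output network, which has no projections, with the exact reconstruction. Their scores differ by at most

$$L\,2^{10\Gamma}\|g-g^*\|_*\le2^{11\Gamma}\|g-g^*\|_*. \tag{12}$$

Round the contributions to each all-reduce so that the total error per layer is at most $\xi=\epsilon2^{-11\Gamma}/16$. This takes $O(\Gamma+\log(Mw/\epsilon))$ bits per number. With one all-reduce per layer, (11) gives $\|g-g^*\|_*\le\frac12\|g-g^*\|_*+\xi$. Together with (12), this proves the first claim.

For Algorithm 1, write

$$g'_\ell=\bar\psi_\ell(g')+\nu_\ell+\big(G_\ell-\bar\psi_\ell(g)\big).$$

Condition on earlier rounds and on $\mathcal S_1,\dots,\mathcal S_{\ell-1}$. This determines $D_\ell=\max_{j<\ell}\|g'_j-g_j\|/W_j$, where $D_1=0$. By (11), $\nu_\ell$ is an average of $S$ independent centered vectors, each with second moment at most $(W_\ell D_\ell/2)^2$.

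Let $\theta=S^{-1/4}/2$. By Chebyshev's inequality, $\|\nu_\ell\|\le\theta W_\ell D_\ell/2$ except with probability $4/\sqrt S$. There are at most $L^2$ pairs of a round and a layer. Since $S\ge144L^4$, all these bounds hold together with probability at least $2/3$.

On that event, the errors $e=\|g-g^*\|_*$ and $e'=\|g'-g^*\|_*$ satisfy

$$e'\le\frac{e'}2+\frac\theta2(e+e')+\xi,\qquad\text{so}\qquad e'\le S^{-1/4}e+4\xi .$$

Initially $e\le2^{2\Gamma}$. After $R$ rounds, $e\le S^{-R/4}2^{2\Gamma}+8\xi\le\epsilon2^{-11\Gamma}$. Now apply (12). ∎

**Proof of Theorem 3.** Let $q=400V$, and let $N$ be a sufficiently large constant multiple of $32L(q+1)$. Then $n=11N$ satisfies $\log n=O(\log V)$. Put

$$P=\lfloor\Gamma/(C_3\log V)\rfloor$$

for a large constant $C_3\ge2$. If $C_1\ge C_3$, then $1\le P\le L-1$.

Use the data and the first $P$ layers from part (b) of Appendix C, with this value of $P$. Give layers $P+1,\dots,L-1$ the unscaled targets $c_y+(5,5)$. These are again positive injective affine images of the codes.

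Suppose that there is at least one such layer. By Lemma 2, the output of layer $P+1$ is within $o(1)$ of one of two configurations: $c_y+(5,5)$ if $z_P$ is even, and the base configuration shifted by $(5,5)$ if $z_P$ is odd. Both configurations have three properties.

- All coordinates are at least $1$.
- The normalized Gram matrix is a fixed positive definite matrix.
- The least-squares fit of the targets is the identity.

By induction, each later input is an invertible affine image of the output of layer $P+1$ and stays within $o(1)$ of the same configuration. Indeed, the least-squares fitted values are invariant under invertible affine maps, so they are the same in all these layers. The ridge changes them by $O(1/N)$, and the ReLU clips nothing. Errors therefore do not accumulate, and the final scores are as in part (b).

Layers $P+2,\dots,L$ have constant condition bounds, and the first $P+1$ layers have the bound $n^{13}$. Thus

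$$\sum_\ell\log\kappa_\ell\le13(P+1)\log n+O(L)\le\Gamma$$

when $C_3$ and then $C_1$ are large enough. By Lemma 3, a $1/5$-accurate protocol with fewer than $P$ rounds has volume at least $4V-2P>V$. Hence at least $P=\Omega(\Gamma/\log V)$ rounds are needed. ∎
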